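# Certifying the Rate-Distortion Function Beyond the log k Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Mandt (2022) showed how to lower bound the rate-distortion (R-D) function of an unknown source from i.i.d. samples. Their bound is valid for every source and can be made asymptotically exact, but on batches of $k$ samples it never exceeds $\log k$ nats. We pass this barrier with no loss in distortion and an arbitrarily small loss in rate. Our confidence bounds are valid for every source. When tuned to the true source, they reach its optimal coding cost truncated at $(\frac43-o(1))\log k$ nats, uniformly over the source and the dimension. They apply to squared error, and also to Hamming and absolute error. For sources of intrinsic dimension $o(\log k)$ the level rises to $(2-o(1))\log k$, and the factor 2 is optimal. In high dimension, the best factor between $4/3$ and $2$ remains open.

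## 1 Introduction

A working codec proves that a given rate and distortion can be achieved. To prove that no codec does better, one needs a lower bound on the R-D function $R(D)$. Such a bound can be computed from a model of the data (Gibson, 2017), but it is then only as reliable as the model.

Yang and Mandt (2022) removed this dependence. They train a dual function, or *critic*, and check it against a batch of $k$ samples. A poor critic makes the bound loose but leaves it valid. Their main result on this estimator (their Theorem A.4) says that it is conservative for every $k$, and consistent under boundedness, continuity and compactness assumptions. It gives no rate of convergence. In their experiments the bound stalls near $\log k$, and the plug-in estimator has the same limit. For both methods, certifying $t$ nats takes at least $e^t$ samples.

We show that polynomially fewer samples suffice.

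1. We construct a distribution-free confidence bound that is exact up to level $t$ with $e^{(3/4+o(1))t}$ samples. The guarantee has no dependence on dimension and no boundedness assumption. It covers squared error and metrics of negative type.
2. We give a second bound that needs $e^{(1/2+o(1))t+O(d_0)}$ samples, where $d_0$ is the intrinsic dimension. It involves no global optimization over the batch.
3. We record the limits against which these results should be read: level $\log k$ for the earlier estimators, and level $2\log k$ for any method.

As in Yang and Mandt (2022), validity is unconditional, while tightness requires well-chosen parameters. Our parameters are a critic and a reference model of the source.

Section 2 fixes the setting and Section 3 gives the results and estimators. Sections 4–6 contain related work, examples and open questions. All proofs are in the Appendix.

## 2 Background

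The source and reproduction alphabets are the same space $\mathcal X$. The distortion $\rho$ is of one of two kinds.

* **(S)** $\mathcal X=\mathbb R^n$ and $\rho(x,y)=\|x-y\|^2$.
* **(M)** $\rho$ is a metric whose closed balls are compact, and it has *negative type*: $\rho(x,y)=\|\iota(x)-\iota(y)\|^2$ for some map $\iota$ into a Hilbert space. Examples are the Hamming distance on strings over a finite alphabet and the $\ell_1$ and $\ell_2$ distances on $\mathbb R^n$.

Logarithms are natural, $Pf$ denotes $\int f\,dP$, and $P_k$ is the empirical measure of i.i.d. samples $X_1,\dots,X_k\sim P$. The letter $C$ denotes universal constants.

Fix $\lambda>0$. Put $K(x,y)=e^{-\lambda\rho(x,y)}$ and $g_Q(x)=\int K(x,y)\,Q(dy)$. The supporting line of $R(D)$ with slope $-\lambda$ has intercept
$$
F(P):=\inf_{Q_{Y|X}}\{I(X;Y)+\lambda\,\mathbb E\rho(X,Y)\}=\inf_Q P[-\log g_Q],
$$
where $Q$ ranges over distributions on $\mathcal X$ (Csiszár, 1974). Any $L\le F(P)$ therefore gives $R(D)\ge L-\lambda D$ for all $D$.

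A **critic of height $t$** for a distribution $\nu$ is a measurable $w:\mathcal X\to[1,e^t]$ such that
$$
\nu[wK(\cdot,y)]\le1\quad\text{for all }y. \tag{1}
$$
Suppose $F(\nu)<\infty$, fix an optimal $Q$, and let $\jmath=-\log g_Q$ be the optimal pointwise cost. By Lemma A.1, $w=e^{\min(\jmath,t)}$ is a critic. Its value $\nu\log w$ is the **cost truncated at level $t$**,
$$
F_t(\nu):=\nu[\min(\jmath,t)].
$$
This increases to $F(\nu)$ with $t$, and equals $F(\nu)$ as soon as $\jmath\le t$ almost surely.

In this notation, the bound of Yang and Mandt is
$$
\ell_k(w)=P\log w-\log\mathbb E[C_k],\qquad C_k=\sup_y P_k[wK(\cdot,y)],
$$
for any positive $w$ with $\log w$ integrable.

We call a statistic $L=L(X_1,\dots,X_k)$ a **$\delta$-certificate** if $\Pr(L\le F(P))\ge1-\delta$ for *every* source $P$.

## 3 Lower Bound Method

The effect of dimension is measured by how much the integral in (1) grows when the kernel is widened:
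$$
d:=\log\max\Big\{1,\ \iint w(x')K(x,x')^{1/8}\,\nu(dx)\,\nu(dx')\Big\}.
$$
We say that $\nu$ has *doubling dimension* at most $d_0\ge1$ if every bounded subset of its support can be covered by $2^{d_0}$ sets of at most half its diameter, in the metric $\sqrt\rho$.

**Theorem 3.1** *(Certification beyond $\log k$).* Assume (S) or (M). Let $t\ge2$ be an integer, let $\varepsilon,\delta\in(0,\frac12]$, and put $\kappa=\log\frac{t}{\varepsilon\delta}$. Let $\nu$ be any distribution and $w$ a critic of height $t$ for $\nu$. If
$$
\log k\ \ge\ \min\Big\{\frac{3t}4,\ \frac t2+2d\Big\}+C\big(\kappa+\sqrt{t\kappa}\big), \tag{2}
$$
then one of the statistics (3), (4) below is a $\delta$-certificate $L$ that satisfies
$$
\Pr\big(L\ge\nu\log w-\varepsilon\big)\ge1-\delta\qquad\text{when }P=\nu .
$$
Under (M), the term $\sqrt{t\kappa}$ can be omitted. If $\nu$ has doubling dimension at most $d_0$, then $d\le Cd_0$.

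For fixed $\varepsilon$ and $\delta$, the theorem says that $k$ samples certify $F_t(\nu)-\varepsilon$ at the level
$$
t=\max\Big\{\tfrac43\log k,\ 2\log k-Cd_0\Big\}-O\big(\sqrt{\log k\,\log\log k}\big).
$$
The slope $\lambda$ is unchanged, so nothing is lost in distortion. The next statement shows what is possible otherwise.

**Proposition 3.2** *(Two ceilings).* Let $P=\nu$ with $F(\nu)<\infty$, and let $\varepsilon,\delta\in(0,\frac12]$.

1. For every $w$, $\ \ell_k(w)\le\mathbb E F(P_k)\le\min\{\log k,\ F_{\log(k/\varepsilon)}(\nu)+2\varepsilon\}$.
2. Let $t=\log(\lceil k^2/\delta\rceil/\varepsilon)$. Every $\delta$-certificate satisfies $L\le F_t(\nu)+2\varepsilon+t/k$ with probability at least $1-2\delta$.

So the earlier bound stops at level $\log k+O(1)$, even with a perfect critic and exact optimization. No certificate passes level $2\log k+O(1)$.

**Where the barrier comes from.** Let $Q$ be optimal for the unknown source $P$. Then $F(P)=P\log w-P\log(wg_Q)$, and the task is to bound the last term from above. Moving the logarithm outside the expectation leads to $C_k$. In $C_k$, each sample creates its own peak of height $w/k$, which is too large once $w>k$.

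We keep the logarithm inside, through the function
$$
\phi(z)=z\quad(0\le z\le1),\qquad \phi(z)=1+\log z\quad(z\ge1).
$$
We then split the reproduction points according to whether $g_Q(y)>1/M$.

* The *crowded* points, where $g_Q(y)>1/M$, can be replaced by a codebook of about $M$ words. All such codebooks can be checked with about $M$ samples.
* The remaining points give a function of small norm in the Hilbert space of the kernel $K$. All such functions can be checked by one statistic on pairs, with about $e^{3t/2}/M$ samples.

The two costs balance at $M=e^{3t/4}$.

**Proposed method.** Put
$$
N=e^t,\quad T=t+1,\quad \eta=\frac{\varepsilon}{12T},\quad \delta'=\frac\delta3,\quad \theta=\frac{\sqrt N}{k\delta'},\quad a=\frac{T}{\sqrt{k\delta'}} .
$$
Let $\Lambda=\exp\big(2\sqrt{t\log(1/\eta)}\big)$ under (S), and $\Lambda=1$ under (M).

With $j(x)=\lceil\log w(x)\rceil\in\{0,\dots,t\}$, define the kernel
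$$
h(x,x')=w(x)\,w(x')\,e^{-j(x)}\,\mathbf 1\{j(x)=j(x')\}\,K(x,x').
$$
Define $\tilde h$ in the same way, with $K^{1/8}$ in place of $K$. Write $\|\mu\|_h^2=\iint h\,d\mu\,d\mu$ and $\beta_h=\max\{1,\|\nu\|_h\}$, and set
$$
U_h=\frac1{k(k-1)}\sum_{i\ne l}h(X_i,X_l)-\frac2k\sum_i\nu[h(X_i,\cdot)]+\|\nu\|_h^2,
\qquad
\hat\Delta_h=2\sqrt{(U_h+20\beta_h\theta)_+}.
$$
The same definitions apply to $\tilde h$.

Let $m=\lceil N^{3/4}\Lambda/\eta^2\rceil$, and let $\mathcal G$ be the class of codebook functions
$$
x\mapsto\phi\Big(\frac{w(x)}m\sum_{l=1}^{m'}K(x,y_l)\Big),\qquad 0\le m'\le m,\quad y_l\in\mathcal X .
$$
The dimension-free certificate is
$$
L^{(1)}=P_k\log w-\sup_{f\in\mathcal G}(P_k-\nu)f-\sqrt{TN^{1/4}}\;\hat\Delta_h-2T\eta-a. \tag{3}
$$
For low intrinsic dimension, put $A(B)=e^2T\Lambda(32TB)^4\eta^{-6}$ and $\hat B=\beta_{\tilde h}+\hat\Delta_{\tilde h}$, and use
$$
L^{(2)}=P_k\log w-\sqrt{TA(\hat B)}\;\hat\Delta_h-3T\eta-a. \tag{4}
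$$
The factor $\hat B$ is measured from the data. For this reason (4) remains valid when the true source is high-dimensional.

**Remark.** The theorem also gives a bound in expectation, which is the form used by Yang and Mandt. Take $\delta=\varepsilon/t$. Since $L\le t$, the statistic $\max(L,0)-\varepsilon$ has mean at most $F(P)$ for every $P$. Its mean is at least $\nu\log w-3\varepsilon$ when $P=\nu$.

## 4 Related Work

**Machine Learning:** The closest work is Yang and Mandt (2022). We take from it the use of a dual critic, and the use of an empirical supremum as a conservative correction. Lei et al. (2023) and Yang et al. (2023) estimate $R(D)$ from the primal side, and both report logarithmic ceilings in the number of samples or particles. The latter prove a $k^{-1/2}$ error bound for sub-Gaussian sources, with constants that depend on the ambient dimension.

McAllester and Stratos (2020) showed that distribution-free lower bounds on mutual information are $O(\log k)$. Proposition 3.2(2) adapts their birthday argument, and we claim no new idea in it. The statistic $U_h$ is a one-sample version of the unbiased maximum mean discrepancy estimator (Gretton et al., 2012). That checking a model can be cheaper than learning it is familiar from identity testing (Batu et al., 2001; Paninski, 2008) and from PAC verification (Goldwasser et al., 2021).

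**Information Theory:** The duality is due to Csiszár (1974). Harrison and Kontoyiannis (2008) proved consistency of the plug-in estimator. Nuzman et al. (2026) relate compression performance to the distribution of distortions between pairs of samples. Here, pairs serve only to bound the error made in transferring a dual solution from $\nu$ to $P$, which is why the bound can be exact.

Lemma A.2 is a tail version, for optimal test channels, of a mutual information bound of Haussler and Opper (1997). The random codebook in Proposition A.4 is a soft-covering argument (Wyner, 1975; Han and Verdú, 1993). The net in Lemma A.6 follows the mistake-bound method of Zhang (2002).

## 5 Examples

**Gaussian sources.** Let $\nu=\mathcal N(0,I_n)$ under squared error. Take $\lambda=1/(2D)$, where $D<1$ is the distortion per coordinate. The optimal $Q$ is $\mathcal N(0,(1-D)I_n)$, so
$$
\jmath(x)=\tfrac n2\log\tfrac1D+\tfrac12\|x\|^2,\qquad F=\tfrac n2\log\tfrac eD .
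$$
For $t=\lceil F+n^{2/3}\rceil$, chi-square tail bounds give $F-F_t\to0$ as $n\to\infty$. Theorem 3.1 therefore certifies the R-D function of the whole vector to within $\varepsilon$ nats from $e^{(3/4+o(1))F}$ samples. The bound $\ell_k$ needs at least $e^{F-\varepsilon}$.

Since $w\,d\nu\le(2\pi D)^{-n/2}dx$, we also have $e^d\le8^{n/2}$. Hence $8^ne^{(1/2+o(1))F}$ samples suffice, which is the better bound for small $D$.

**Binary sources.** For $n$ fair bits under Hamming distortion, $\jmath$ is the constant $F=n\log\frac2{1+e^{-\lambda}}$. For fixed $\lambda,\varepsilon,\delta$, it suffices to take $k=e^{3F/4}n^{O(1)}$.

**General metrics.** Negative type cannot be dropped from (M). Let $\mathcal X$ consist of $2r$ points, with $r\ge5$, together with all their $r$-element subsets. Put $\rho=1$ between a point and a subset containing it, and $\rho=2$ between all other distinct elements. Take $\lambda=1$.

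The uniform source on the points has constant cost $\jmath=-\log\frac{e^{-1}+e^{-2}}2\approx1.38$. The uniform source on any $r$ of the points has $F\le1$. If these $r$ points are chosen at random, the two sources give the same sample distribution conditional on no repeated point. So no certificate is accurate for the first source when $k=o(\sqrt r)$, although $t=2$ here.

## 6 Discussion

The $\log k$ ceiling is a property of particular estimators. For the usual distortion measures, an exact and distribution-free lower bound can pass it in every dimension. Three limitations remain.

First, we prove optimality of the leading constant only when $d=o(\log k)$. In general the best constant lies in $[4/3,2]$, and we do not know its value.

Second, tightness is proved when the reference $\nu$ equals the source, and the cost of finding $\nu$ is not counted. Some dependence on the source is unavoidable. For sources on $N$ widely separated points, $F$ is essentially the entropy. A single certificate that was tight for all of them would be an entropy estimator, and would need $\Omega(N/\log N)$ samples (Valiant and Valiant, 2011; Wu and Yang, 2016). The natural use of Theorem 3.1 is to turn a model-based bound into a distribution-free one using few real samples.

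Third, our results concern sample size. The supremum in (3), like $C_k$, is a nonconvex problem, and we make no claim about computing it efficiently.

## A Appendix

### A.1 Technical Prerequisites

Both (S) and (M) are preserved by rescaling, so we take $\lambda=1$. In both cases $\rho$ is a squared Hilbert distance. This has two consequences:

* $\rho(x,x')\le2\rho(x,y)+2\rho(x',y)$ for all $x,x',y$.
* $K^s$ is positive semidefinite for every $s>0$ (Schoenberg, 1938).

The kernels $h$ and $\tilde h$ are products of positive semidefinite kernels, so they are positive semidefinite too. Since $w\le e^{j}$, we have
$$
0\le h(x,x')\le w(x')K(x,x')\le N,
$$
and likewise for $\tilde h$ with $K^{1/8}$. By (1) and the definition of $d$,
$$
\beta_h=1,\qquad\beta_{\tilde h}\le e^{d/2}. \tag{5}
$$

The function $\phi$ is increasing, concave and 1-Lipschitz, with $\phi(0)=0$. Hence for $z,z',c\ge0$,
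$$
1+\log z\le\phi(z)\le z,\qquad \phi(z+z')\le\phi(z)+z',\qquad \phi(cz)\ge\min(1,c)\,\phi(z). \tag{6}
$$
Also, $\phi\le T$ on $[0,N]$, and $z\mapsto\phi(e^z)$ is 1-Lipschitz.

The following optimality condition is classical. We include a proof for completeness.

**Lemma A.1** *(Optimal reproduction distribution).* If $F(P)<\infty$, then an optimal $Q$ exists. With $g=g_Q$, we have $P[K(\cdot,y)/g]\le1$ for all $y$, with equality for $Q$-almost every $y$.

*Proof.* A minimizing sequence has a subsequence converging vaguely to a sub-probability measure $Q$. Each $K(x,\cdot)$ is continuous and vanishes at infinity, so the corresponding functions converge pointwise to $g_Q$. Fatou's lemma gives $P[-\log g_Q]\le F(P)$. Thus $Q\ne0$. Its mass is one, since otherwise normalizing it would give a value below $F(P)$.

Fix $y$ and put $Z=K(\cdot,y)/g$. Comparing $Q$ with $(1-s)Q+s\delta_y$ gives
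$$
P\big[s^{-1}\log(1+s(Z-1))\big]\le0 .
$$
For $s\le\frac12$ the integrand is bounded below, and it increases to $Z-1$ as $s\downarrow0$. Hence $PZ\le1$. The $Q$-average of $PZ$ is one, which gives the equality statement. ∎

For the rest of the proof of Theorem 3.1, $P$ is an arbitrary source with $F(P)<\infty$. (Validity is trivial when $F(P)=\infty$.) The measure $Q$ and the function $g$ are those of Lemma A.1 for $P$, whereas $w$ is a critic for $\nu$. Let
$$
\pi(dx,dy)=\frac{K(x,y)}{g(x)}\,P(dx)\,Q(dy).
$$
Its marginals are $P$ and $Q$. By (6) and (1),
$$
F(P)\ge P\log w+1-P\phi(wg),\qquad \nu[wg]\le1. \tag{7}
$$

### A.2 Population Results

**Lemma A.2** *(A triangle inequality for the optimal channel).* The set
$$
E_1=\{(x,y):\ g(y)\ge e^{-t},\ \ K(x,y)\,g(y)>\Lambda\,g(x)\}
$$
satisfies $\pi(E_1)\le\eta$.

*Proof.* Under (M), $K(x,z)\ge K(x,y)K(y,z)$. Integrating over $z\sim Q$ shows that $E_1$ is empty.

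Under (S), fix $y$ with $g(y)\ge e^{-t}$ for which equality holds in Lemma A.1. Let $Z$ have law $K(y,z)Q(dz)/g(y)$, and let $v=\mathbb E[Z-y]$. By Jensen's inequality,
$$
e^{\|v\|^2}\le\mathbb E e^{\|Z-y\|^2}=1/g(y),
$$
so $\|v\|^2\le t$. The identity $K(x,z)=K(x,y)K(y,z)e^{2\langle x-y,z-y\rangle}$ and Jensen's inequality also give
$$
g(x)\ge K(x,y)\,g(y)\,e^{2\langle x-y,v\rangle}.
$$
Thus $(x,y)\in E_1$ forces $-2\langle x-y,v\rangle>\log\Lambda$.

For any vector $u$, Lemma A.1 applied at $y+u$ yields
$$
\mathbb E_\pi\big[e^{2\langle X-y,u\rangle}\,\big|\,Y=y\big]=e^{\|u\|^2}\,P[K(\cdot,y+u)/g]\le e^{\|u\|^2}.
$$
Taking $u=-sv$ and applying Markov's inequality,
$$
\pi(E_1\mid Y=y)\le\inf_{s>0}e^{s^2t-s\log\Lambda}=e^{-(\log\Lambda)^2/(4t)}=\eta .\qquad∎
$$

**Lemma A.3** *(Spread-out reproduction measures are controlled by pairs).* Let $Q_0,\dots,Q_t$ be finite positive measures with $\iint K\,dQ_j\,dQ_j\le Ae^{-j}$. Then $b(x)=w(x)\,g_{Q_{j(x)}}(x)$ satisfies
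$$
(P-\nu)b\le\sqrt{TA}\;\|P-\nu\|_h .
$$

*Proof.* Let $\mu_j=w\,\mathbf 1\{j(\cdot)=j\}\,(P-\nu)$. Then $\|P-\nu\|_h^2=\sum_je^{-j}\|\mu_j\|_K^2$. Two applications of Cauchy–Schwarz give
$$
(P-\nu)b=\sum_j\iint K\,d\mu_j\,dQ_j\le\sum_j\sqrt{Ae^{-j}}\,\|\mu_j\|_K\le\sqrt{TA}\;\|P-\nu\|_h.\qquad∎
$$

**Proposition A.4** *(Transferring a critic in any dimension).* There is an $f\in\mathcal G$ such that
$$
F(P)\ge P\log w-(P-\nu)f-\sqrt{TN^{1/4}}\,\|P-\nu\|_h-2T\eta .
$$

*Proof.* Let $M=N^{3/4}$ and $H=\{y:g(y)\le1/M\}$. Let $Q_H$ be the restriction of $Q$ to $H$, and put $g_H=g_{Q_H}$. For every $j\le t$,
$$
\iint K\,dQ_H\,dQ_H\le\int_Hg\,dQ\le\frac1M\le N^{1/4}e^{-j}.
$$
Lemma A.3, with every $Q_j$ equal to $Q_H$, therefore gives
$$
(P-\nu)[wg_H]\le\sqrt{TN^{1/4}}\,\|P-\nu\|_h. \tag{8}
$$

To handle the rest of $Q$, draw $Y_1,\dots,Y_m$ independently from $Q$ and set
$$
\hat g=\frac1m\sum_{l}\mathbf 1\{Y_l\notin H\}\,K(\cdot,Y_l),\qquad f=\phi(w\hat g)\in\mathcal G .
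$$
In this proof, $\mathbb E$ averages over the $Y_l$.

Fix $x$ and let $p(x)=\pi(E_1\mid X=x)$. Delete from $\hat g(x)$ the terms with $(x,Y_l)\in E_1$. A remaining nonzero term has $g(Y_l)>1/M\ge e^{-t}$, and hence $K(x,Y_l)\le M\Lambda g(x)$. The remaining average therefore has

* mean at least $(1-p(x))g(x)-g_H(x)$, and
* variance at most $M\Lambda g(x)^2/m\le\eta^2g(x)^2$.

Deleting terms only decreases $\hat g(x)$, so
$$
\mathbb E\Big(1-\frac{\hat g(x)+g_H(x)}{g(x)}\Big)_+\le p(x)+\eta .
$$

By (6) and $\phi(wg)\le T$, we have pointwise
$$
\phi(wg)\le\phi(w\hat g)+wg_H+T\Big(1-\frac{\hat g+g_H}{g}\Big)_+ .
$$
Integrating and using Lemma A.2 gives
$$
P\phi(wg)\le\mathbb E[Pf]+P[wg_H]+2T\eta .
$$
On the other hand, $\phi(z)\le z$ and $\mathbb E\hat g=g-g_H$. By (7),
$$
\mathbb E[\nu f]+\nu[wg_H]\le\nu[wg]\le1 .
$$
Subtracting the two displays,
$$
P\phi(wg)-1\le\mathbb E[(P-\nu)f]+(P-\nu)[wg_H]+2T\eta .
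$$
Choose a realization of $f$ for which $(P-\nu)f$ is at least its mean, and apply (7) and (8). ∎

**Proposition A.5** *(Transferring a critic using pairs alone).* If $B\ge\max\{1,\|P\|_{\tilde h}\}$, then
$$
F(P)\ge P\log w-\sqrt{TA(B)}\,\|P-\nu\|_h-3T\eta .
$$

*Proof.* **Step 1: large distortions are rare.** Let $\Gamma=\lceil4\log(32TB\eta^{-3/2})\rceil$ and
$$
E_2=\{(x,y):\ w(x)g(x)\ge\eta,\ \rho(x,y)\ge\Gamma\}.
$$
We show that $\pi(E_2)\le\eta$. For integers $i\ge\Gamma$ and $0\le j\le t$, let $E_{ij}$ be the part of $E_2$ where $j(x)=j$ and $i\le\rho(x,y)<i+1$. Let $p_{ij}=\pi(E_{ij})$. On $E_{ij}$, the density $K/g$ of $\pi$ is at most $e^{j-i}/\eta$.

Call $y$ *heavy* if its section $E^y=\{x:(x,y)\in E_{ij}\}$ satisfies
$$
P(E^y)\ge\tfrac12\,p_{ij}\,\eta\,e^{i-j}.
$$
By the density bound, the pairs in $E_{ij}$ with $y$ not heavy have $\pi$-mass at most $p_{ij}/2$. So those with $y$ heavy have mass at least $p_{ij}/2$.

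Take such a pair $(x,y)$. Every $x'\in E^y$ has $j(x')=j$ and $\rho(x,x')\le4(i+1)$. Since $w(x),w(x')\ge e^{j-1}$, this gives $\tilde h(x,x')\ge e^{j-2}e^{-(i+1)/2}$. Hence
$$
P[\tilde h(x,\cdot)]\ge\tfrac12\,p_{ij}\,\eta\,e^{i/2-5/2}.
$$
Integrate over $\pi$, whose first marginal is $P$. This yields $B^2\ge\frac14p_{ij}^2\,\eta\,e^{i/2-5/2}$, so
$$
p_{ij}\le7B\eta^{-1/2}e^{-i/4}.
$$
Summing over $i$ and $j$ gives $\pi(E_2)\le32TB\eta^{-1/2}e^{-\Gamma/4}\le\eta$.

**Step 2: thinning $Q$.** Write $A=A(B)$, and note that $A\ge eT\Lambda e^\Gamma$. Define
$$
Q_j(dy)=\min\{1,\ Ae^{-j}/g(y)\}\,Q(dy),\qquad b(x)=w(x)\,g_{Q_{j(x)}}(x).
$$
Then $\iint K\,dQ_j\,dQ_j\le\int g\,dQ_j\le Ae^{-j}$, and $b\le wg$. By Lemma A.3 and (7),
$$
Pb\le1+\sqrt{TA}\,\|P-\nu\|_h. \tag{9}
$$

Suppose that $w(x)g(x)\ge\eta$ and $(x,y)\notin E_1\cup E_2$, and let $j=j(x)$. If $g(y)<e^{-t}$, the thinning factor at $y$ is one. Otherwise $g(y)\le\Lambda e^\Gamma g(x)$, and so
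$$
\frac{Ae^{-j}}{g(y)}\ge\frac{Te^{1-j}}{g(x)}\ge\frac{T}{w(x)g(x)}.
$$
Put $p(x)=\pi(E_1\cup E_2\mid X=x)$. We conclude that, wherever $wg\ge\eta$,
$$
b\ge(1-p)\min\{wg,T\}\ge(1-p)\,\phi(wg).
$$
Elsewhere $\phi(wg)\le\eta$. Thus $\phi(wg)\le b+Tp+\eta$ everywhere. Lemma A.2 and Step 1 give $Pp\le2\eta$, so
$$
P\phi(wg)\le Pb+3T\eta .
$$
The claim follows from (7) and (9). ∎

### A.3 Finite-Sample Results

**Lemma A.6** *(A distribution-free bound on the discrepancy).* Suppose $\theta\le1$. For any $P$, there is an event of probability at least $1-\delta'$ on which $\hat\Delta_h\ge\|P-\nu\|_h$. If $P=\nu$, then on the same event $\hat\Delta_h\le13\sqrt{\beta_h\theta}$. Both statements also hold for $\tilde h$.

*Proof.* Let $\Phi$ be a feature map for $h$, and let $\Sigma$ be the covariance operator of $\Phi(X)$ under $P$. Put $\mu=P\Phi-\nu\Phi$, so that $\Delta:=\|\mu\|=\|P-\nu\|_h$. With $\xi_i=\Phi(X_i)-P\Phi$,
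$$
U_h=\Delta^2+\frac2k\sum_i\langle\mu,\xi_i\rangle+\frac1{k(k-1)}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle .
$$
The two sums are centered and uncorrelated. Writing $\sigma=\|\Sigma\|_{\rm HS}/k$, we get
$$
\operatorname{Var}U_h=\frac4k\langle\mu,\Sigma\mu\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{k(k-1)}\le4\Delta^2\sigma+4\sigma^2 .
$$

Since $0\preceq\Sigma\preceq P[\Phi\otimes\Phi]$ and $0\le h\le N$,
$$
\|\Sigma\|_{\rm HS}^2\le\iint h^2\,dP\,dP\le N\|P\|_h^2\le N(\beta_h+\Delta)^2 .
$$
Hence $\sigma/\delta'\le\theta(\beta_h+\Delta)$. By Chebyshev's inequality, with probability at least $1-\delta'$,
$$
|U_h-\Delta^2|\le2\Delta\sqrt{\frac\sigma{\delta'}}+\frac{2\sigma}{\delta'}\le\frac{\Delta^2}2+4\theta(\beta_h+\Delta)\le\frac34\Delta^2+20\beta_h\theta .
$$
The last step uses $4\theta\Delta\le\Delta^2/4+16\theta^2$ and $\theta\le1\le\beta_h$.

On this event $U_h+20\beta_h\theta\ge\Delta^2/4$, which is the first claim. If $\Delta=0$, then also $\hat\Delta_h\le2\sqrt{40\beta_h\theta}\le13\sqrt{\beta_h\theta}$. The proof for $\tilde h$ is identical. ∎

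**Lemma A.7** *(Codebooks converge uniformly in every dimension).* Let $P=\nu$, $\zeta\in(0,1)$ and $S=t+\log(1/\zeta)$. Then
$$
\mathbb E\sup_{f\in\mathcal G}(P_k-\nu)f\le4\zeta+\frac{CTS}{\zeta}\sqrt{\frac{m\log(2k)}k}.
$$

*Proof.* The supremum is measurable, because by continuity the codewords can be restricted to a countable dense set. Fix a sample $x_1,\dots,x_k$, and view all points in the Hilbert space in which $\rho$ is the squared distance.

We first build a $\zeta$-net, in the maximum norm, for the vectors $(\min\{\rho(x_i,y),S\})_{i\le k}$ as $y$ varies. If no sample is within distance $\sqrt S$ of $y$, the vector is constant, equal to $S$. Otherwise choose such a sample $x_*$, and put $v=y-x_*$ and $z_i=x_i-x_*$. Coordinates with $\|z_i\|>2\sqrt S$ equal $S$. For the others,
$$
\rho(x_i,y)=\|z_i\|^2-2\langle z_i,v\rangle+\|v\|^2 .
$$

Start from $v'=0$. While some $i$ with $\|z_i\|\le2\sqrt S$ has $|\langle z_i,v-v'\rangle|>\zeta/4$, add $\pm\frac{\zeta}{16S}z_i$ to $v'$, using the sign of this inner product. Each step lowers $\|v-v'\|^2$ by at least
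$$
\frac{\zeta^2}{32S}-\frac{\zeta^2}{64S}=\frac{\zeta^2}{64S}.
$$
Since $\|v\|^2\le S$, the process ends within $64S^2/\zeta^2$ steps.

The vector is now determined to within $\zeta$ by three items: the index of $x_*$, the list of signed indices used, and $\|v\|^2$ rounded to within $\zeta/2$. The size $\mathcal N$ of the resulting net satisfies
$$
\log(\mathcal N+1)\le C(S/\zeta)^2\log(2k).
$$

Now take $f\in\mathcal G$. Truncating its distortions at $S$ changes the argument of $\phi$ by at most $Ne^{-S}=\zeta$. Replacing the truncated distortions by net values multiplies that argument by a factor in $[e^{-\zeta},e^\zeta]$. By the two Lipschitz properties of $\phi$, the values $f(x_i)$ move by at most $2\zeta$ in total.

So on the sample, $\mathcal G$ has a $2\zeta$-net of at most $(\mathcal N+1)^m$ vectors, with entries bounded by $2T$. Symmetrization and Hoeffding's maximal inequality bound the expected supremum by
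$$
2\Big(2\zeta+2T\sqrt{2m\log(\mathcal N+1)/k}\Big).\qquad∎
$$

### A.4 Proof of Theorem 3.1

Use $L^{(1)}$ if the minimum in (2) is $3t/4$, and $L^{(2)}$ otherwise. In either case $\theta\le1$ when $C$ is large enough.

**Validity.** Fix $P$, and let $f$ be the function given by Proposition A.4. It does not depend on the sample. The function $\log w-f$ takes values in $[-T,T]$. By Chebyshev's inequality,
$$
(P_k-P)(\log w-f)\le a
$$
with probability at least $1-\delta'$. On the intersection of this event with the event of Lemma A.6 for $h$, Proposition A.4 gives $L^{(1)}\le F(P)$.

For $L^{(2)}$, intersect the event $(P_k-P)\log w\le a$ with the events of Lemma A.6 for $h$ and $\tilde h$. The triangle inequality then gives $\hat B\ge\max\{1,\|P\|_{\tilde h}\}$, and Proposition A.5 gives $L^{(2)}\le F(P)$.

In both cases the failure probability is at most $3\delta'=\delta$.

**Tightness.** Let $P=\nu$ and $\zeta=\varepsilon\delta/100$. Each of $T$, $S$, $1/\eta$, $1/\zeta$ is at most $e^{O(\kappa)}$, and $\Lambda\le e^{O(\sqrt{t\kappa})}$. With probability at least $1-\delta'$, we have $P_k\log w\ge\nu\log w-a$. Also $3T\eta=\varepsilon/4$, and (2) gives $2a\le\varepsilon/4$. It remains to bound the other penalties by $\varepsilon/2$ in total, outside an event of probability $2\delta'$.

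For $L^{(1)}$, we have $m\le N^{3/4}\Lambda e^{O(\kappa)}$. So (2) makes the bound of Lemma A.7 at most $\varepsilon\delta'/4$. The supremum in (3) is nonnegative because $0\in\mathcal G$. By Markov's inequality, it is at most $\varepsilon/4$ with probability at least $1-\delta'$. By Lemma A.6, (5) and (2), with probability at least $1-\delta'$,
$$
\sqrt{TN^{1/4}}\,\hat\Delta_h\le13\sqrt{\frac{TN^{3/4}}{k\delta'}}\le\frac\varepsilon4 .
$$

For $L^{(2)}$, Lemma A.6 and (5) give $\hat\Delta_h\le13\sqrt\theta$ and $\hat B\le14e^{d/2}$ with probability at least $1-2\delta'$. Then, by (2),
$$
TA(\hat B)\,\hat\Delta_h^2\le\Lambda\,e^{O(\kappa)}\,\frac{e^{2d}\sqrt N}{k}\le\frac{\varepsilon^2}{4}.
$$

The term $\sqrt{t\kappa}$ entered only through $\Lambda$, which equals one under (M).

**Doubling dimension.** Measure diameters in $\sqrt\rho$. A set of diameter at most $\sqrt{d_0}$ has mass at most $e^{d_0}$ under $w\,d\nu$; this follows from (1) with $y$ in the set. The part of the support inside a ball of radius $2^l\sqrt{d_0}$ is covered by $2^{(l+1)d_0}$ such sets. Summing over dyadic shells around any point $x$,
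$$
\nu[wK(x,\cdot)^{1/8}]\le(2e)^{d_0}+\sum_{l\ge1}\Big(2^{l+1}e^{\,1-4^{l-1}/8}\Big)^{d_0}\le C^{d_0}.
$$
The last step uses $\sum_lc_l^{d_0}\le(\sum_lc_l)^{d_0}$ for $c_l\ge0$ and $d_0\ge1$. Hence $d\le Cd_0$. ∎

### A.5 Proof of Proposition 3.2

Let $\nu_r$ be the empirical measure of $r$ draws from $\nu$, and let $Q_\nu$ be optimal for $\nu$. The reproduction distribution $\nu_r$ shows that $F(\nu_r)\le\log r$.

Now use $Q'=(1-\varepsilon)Q_\nu+\varepsilon\nu_r$. At each of the $r$ points,
$$
g_{Q'}\ge\max\{(1-\varepsilon)e^{-\jmath},\ \varepsilon/r\}.
$$
Since $-\log(1-\varepsilon)\le2\varepsilon$, it follows that
$$
F(\nu_r)\le\nu_r\big[\min(\jmath,\log(r/\varepsilon))\big]+2\varepsilon. \tag{10}
$$

**Part 1.** For any distribution $Q$, Jensen's inequality gives
$$
P_k\log(wg_Q)\le\log P_k[wg_Q]\le\log C_k .
$$
So $F(P_k)\ge P_k\log w-\log C_k$. Taking expectations and applying Jensen's inequality again gives $\ell_k(w)\le\mathbb EF(P_k)$. The two upper bounds are those above with $r=k$.

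**Part 2.** Let $r=\lceil k^2/\delta\rceil$. Draw $\nu_r$, and then draw the $k$ samples from $\nu_r$. Since $L$ is a certificate for every source, $L\le F(\nu_r)$ with probability at least $1-\delta$.

The variable $\min(\jmath,t)$ has variance at most $t^2/4$. By (10) and Chebyshev's inequality,
$$
F(\nu_r)\le F_t(\nu)+2\varepsilon+t/k
$$
outside an event of probability $k^2/(4r)\le\delta/4$.

Conditional on the $k$ sampled indices being distinct, the sample has law $\nu^{\otimes k}$. Its unconditional law is therefore within $k^2/(2r)\le\delta/2$ of $\nu^{\otimes k}$ in total variation. The three errors sum to less than $2\delta$. ∎
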